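\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ef}{\mathcal{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\li}{\langle}
\newcommand{\ri}{\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Quadratic Self-normalization for a Functional Parameter: Necessity and Cost of Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Shao extended self-normalization to a functional parameter by splitting the sample. We ask whether the split can be avoided and how far their tests can be improved. We work in the Brownian limit with an arbitrary unknown covariance operator, and study linear families of trace-class quadratic statistics whose ratios are pivotal. We prove that every infinite-dimensional family of this kind comes from a single split of the data into two independent parts, which need not be time intervals. This fails for finite-dimensional families, and L\'evy's stochastic area shows that it fails without the trace-class condition.

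It follows that the tests of Zhang and Shao for a simple or composite null are essentially the best that can be obtained by applying their self-normalized ratio to such a family. Their change-point test is not. For large effective dimension and a change located in $[b,1-b]$, we find the exact maximin efficiency over these families and a split that attains it. As $b\to0$, their test needs a signal of order at least $b^{-1/2}$, the best test from such a family needs order exactly $\sqrt{\log(1/b)}$, and order $\sqrt{\log\log(1/b)}$ suffices for a pivotal test outside the class.
\end{abstract}

\section{Introduction}

Inference for a time series has to account for an unknown long run covariance. Self-normalization (SN) does so without a bandwidth: a statistic is divided by a functional of its own recursive version, and the unknown scale cancels (Kiefer et al., 2000; Lobato, 2001; Shao, 2010). For a functional parameter, such as a marginal or spectral distribution function, the nuisance parameter is an operator, and there is no obvious scale to cancel.

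Zhang and Shao (2026a) resolved this difficulty by sample splitting plus self-normalization (SS-SN). One part of the sample supplies a direction, and recursive estimates from the other part are projected on it. The resulting scalar process is quadratic in the recursive estimates. Its null limit is a Brownian motion times a random scale, so its scale-invariant functionals are pivotal. Related constructions are given by Gao et al.\ (2023) and Zhang and Shao (2026b) for vector parameters, and by Ghoshal and Shao (2026) for kernel embeddings.

These papers show that splitting is sufficient. The evidence that it is necessary consists of particular statistics that fail. Kim and Ramdas (2024), who developed the split statistic for independent data, showed that its cross-fitted version is not pivotal, and asked whether their efficiency loss of $\sqrt2$ is needed. The unsplit quadratic processes of Wang and Shao (2020) and Wang et al.\ (2022) are self-normalized under the assumption that the effective dimension diverges. Tamano (2026) characterizes pivots in a different problem, in which a polynomial of a sample covariance matrix is divided by its population value. We know of no description of all quadratic processes that can be self-normalized, and of no lower bound for the change-point tests that they produce.

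In this article we give such a description and derive lower bounds from it. All results concern the limit experiment. The statistics considered are trace-class quadratic forms, and pivotality is required for every covariance operator. There are three main findings.

(a) An infinite-dimensional family of such statistics has pivotal ratios if and only if it comes from one sample split, common to all its members (Theorem~\ref{th1}). A split here means an orthogonal decomposition of the space of weights over time. Infinite dimension is what one gets by using the whole path of recursive estimates.

(b) For a simple or composite null, the SS-SN tests form an essentially complete class (Theorem~\ref{th2}). Apply the usual SN ratio to any process from such a family that has the covariance of a Brownian motion. Then one splitting ratio does at least as well for every covariance and every alternative when the tests are two-sided, and comes within half the nominal level when they are one-sided.

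(c) For a change point, the same split has to serve all possible locations, and this costs more than any constant factor. In the limit of large effective dimension we compute the best efficiency that can be guaranteed on $[b,1-b]$ (Theorem~\ref{th3}). The signal required is of order $\sqrt{\log(1/b)}$. This is exponentially larger than the iterated logarithm that an unknown location normally costs; compare Liu et al.\ (2021). A power of $\log(1/b)$ is also lost by finite-dimensional families (Theorem~\ref{th4}).

Section~\ref{sec2} sets up the problem. The characterization is in Section~\ref{sec21}, and its consequences are in Sections~\ref{sec22} and~\ref{sec23}. Section~\ref{sec3} concludes, and the proofs are in the Appendix.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\op}$ for the trace, Hilbert--Schmidt and operator norms, and $(f\otimes g)u=\li g,u\ri f$. For symmetric operators, $\li A,A'\ri=\tr(AA')$, and the words ``unit'' and ``orthonormal'' refer to this inner product. We let $Z(A)$ be a centered Gaussian process with covariance $\li A,A'\ri$, $B$ a standard Brownian motion, $\Phi$ the standard normal cdf, and $z_\gamma=\Phi^{-1}(1-\gamma)$.

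\section{Quadratic self-normalization for a functional parameter}\label{sec2}

Let the parameter $F$ lie in a real, separable, infinite-dimensional Hilbert space $\HH$, and let $F_{1:k}$ be its estimator from the first $k$ observations. Under a functional central limit theorem (FCLT) and a local alternative, the process $n^{-1/2}\lfloor nr\rfloor(F_{1:\lfloor nr\rfloor}-F_0)$ has a limit of the form
\begin{equation}\label{model}
Y(r)=H(r)+c\int_0^r h(t)\,dt,\qquad r\in[0,1].
\end{equation}
Here $H$ is a Brownian motion in $\HH$ with covariance operator $C$, $c\in\HH$, and $h$ is a unit vector in $L^2[0,1]$. The null hypothesis is $c=0$. We allow $C$ to be any nonzero positive trace-class operator. This is appropriate for a method that relies on the FCLT alone, since every such $C$ arises for the mean of independent functional data.

Put $Y[f]=\int_0^1 f\,dY$ for $f\in L^2[0,1]$. To a symmetric trace-class operator $A=\sum_i a_i\phi_i\otimes\phi_i$ on $L^2[0,1]$, with orthonormal $\phi_i$, we attach the \emph{quadratic statistic}
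\[
Q_A=\sum_i a_i\|Y[\phi_i]\|^2 .
\]
It is linear in $A$. Every statistic $\iint\li Y(s),Y(t)\ri\,\nu(ds,dt)$ with a finite signed measure $\nu$ has this form, with $\|A\|_1$ at most the total variation of $\nu$. The class thus contains squared norms, squared CUSUM statistics, their fixed-bandwidth bias corrections, cross products of subsample estimates, and averages of these over many splits.

\begin{definition}
A linear space $\cS$ of symmetric trace-class operators on $L^2[0,1]$, of dimension at least two, is a \emph{self-normalizable family} if, for all nonzero $A,A'\in\cS$, the null distribution of $Q_A/|Q_{A'}|$ does not depend on $C$.
\end{definition}

The usual justification of SN is that the null limit of a process equals an unknown positive scale, possibly random, times a process with a fixed law. If a process $\{Q_{A_r}\}$ has this property, then the span of the $A_r$ is self-normalizable. The definition assumes neither a Gaussian limit nor any independence.

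\subsection{Necessity of sample splitting}\label{sec21}

The following theorem is proved in Appendix~\ref{ap1}.

\begin{theorem}\label{th1}
Let $\cS$ be an infinite-dimensional linear space of symmetric trace-class operators on $L^2[0,1]$. Then $\cS$ is self-normalizable if and only if the following holds. There are a closed subspace $\T\subset L^2[0,1]$ with an orthonormal basis $\{f_i\}$, and summable weights $\mu_i>0$ with $\sum_i\mu_i^2=1/2$, such that every unit $A\in\cS$ has the form
\begin{equation}\label{split}
A=\sum_i\mu_i(f_i\otimes g_i+g_i\otimes f_i),\qquad\text{so that}\qquad Q_A=2\sum_i\mu_i\li Y[f_i],Y[g_i]\ri,
\end{equation}
where $\{g_i\}=\{g_i(A)\}$ is an orthonormal system in $\T^\perp$.
\end{theorem}

The point is that $\T$, $f_i$ and $\mu_i$ do not depend on $A$. The data fall into two independent parts, $Y[\T]$ and $Y[\T^\perp]$. The first supplies the directions $Y[f_i]$, and every statistic in the family projects the second part on these directions, with the same weights. SS-SN with splitting ratio $\alpha$ is the case of one direction, $f_1=\alpha^{-1/2}\id_{[0,\alpha]}$.

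Neither hypothesis of the theorem can be removed.

\begin{example}[Finite dimension]
Let $A_1,\dots,A_{4m}$ be anticommuting symmetric orthogonal matrices, acting on a finite-dimensional subspace of $L^2[0,1]$. Their product $A_{4m+1}$ is also symmetric and orthogonal, and it anticommutes with each of them. The matrix $\sum_jx_jA_j$ has trace zero and square $|x|^2I$, so its spectrum depends only on $|x|$. By Lemma~\ref{le1} below, the span is self-normalizable. Under (\ref{split}), however, the reflection in $\T$ anticommutes with every member of $\cS$, so a product of an odd number of members has trace zero. Here $A_1\cdots A_{4m+1}=I$. Hence there are unsplit families of arbitrarily large finite dimension.
\end{example}

\begin{example}[Hilbert--Schmidt forms]
Let $Y$ be a scalar Brownian motion. By rescaling its increments on disjoint intervals, form independent planar Brownian motions $X,X^1,X^2,\dots$, and put
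\[
\xi_0=\int_0^1(X_1\,dX_2-X_2\,dX_1),\qquad \xi_j=\int_0^1X\cdot dX^j\quad(j\ge1).
\]
These are double Wiener--It\^o integrals with Hilbert--Schmidt kernels, and $\xi_0$ is L\'evy's area. By the skew product representation (Ikeda and Watanabe, 1989, Chapter VI), they are independent $N(0,\sigma^2)$ variables given the process $|X|$, where $\sigma^2=\int_0^1|X(t)|^2dt$. The sequence is therefore spherically symmetric. For a general $C$, the corresponding integrals are weighted sums of independent copies of this sequence, so all ratios are pivotal.

There is no split. Under (\ref{split}), even with weights that are only square summable, the limit $\sigma^2$ of $k^{-1}\sum_{j\le k}\xi_j^2$ would be a multiple of $\sum_i\mu_i^2Y[f_i]^2$. Then $\T$ would be the subspace that generates $X$. So $\xi_0$ would be a function of $Y[\T]$, whereas (\ref{split}) makes it a nondegenerate normal variable given $Y[\T]$. The area is not a continuous function of the path, so an FCLT alone does not justify its use.
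\end{example}

\subsection{Hypothesis testing for simple and composite null}\label{sec22}

For a simple null we have $h\equiv1$ in (\ref{model}). A composite null, treated with recursive estimators as in Zhang and Shao (2026a), leads to the same model with a different $C$. Put $D=\{\int_0^1[B(r)-rB(1)]^2dr\}^{1/2}$ and $U_1=B(1)/D$. The limit of the SS-SN statistic in Theorems 1 and 2 of that paper can be written as
\[
T_\alpha=\frac{B(1)+d_\alpha}{D},\qquad d_\alpha=\sqrt{1-\alpha}\,\frac{\li X_\alpha,c\ri}{\|C^{1/2}X_\alpha\|},\qquad X_\alpha\sim N(\sqrt\alpha\,c,C),
\]
with $X_\alpha$ independent of $B$. We use this formula also at the endpoints $\alpha=0,1$.

Consider now any competing process $W(r)=Q_{A_r}$, $r\in[0,1]$, and its SN ratio
\[
T_W=\frac{W(1)}{\{\int_0^1[W(r)-rW(1)]^2dr\}^{1/2}}.
\]
The next theorem is proved in Appendix~\ref{ap2}.

\begin{theorem}\label{th2}
Suppose that $h\equiv1$, that the $A_r$ belong to a self-normalizable family, and that $\li A_r,A_s\ri=\min\{r,s\}$. Then $T_W$ is distributed as $U_1$ under the null. Moreover, there is an $\alpha\in[0,1]$, depending only on $\{A_r\}$, such that for all $C$, all $c$ and all $u>0$,
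\begin{align*}
\text{(i)}\qquad&P(|T_W|>u)\le P(|T_\alpha|>u),\\
\text{(ii)}\qquad&P(T_W>u)\le P(T_\alpha>u)+P(U_1>u)\,P(d_\alpha<0).
\end{align*}
\end{theorem}

The condition on $\li A_r,A_s\ri$ says that the null covariance of $W$ is proportional to that of $B$. The last factor in (ii) is the probability that the estimated direction points away from $c$, and it is at most $1/2$. So at the $5\%$ level a competitor gains at most $2.5$ percentage points of one-sided power over $T_\alpha$, whatever the covariance and the alternative. No assumption on the effective dimension is involved.

\subsection{Change point testing}\label{sec23}

Suppose that the parameter jumps by $n^{-1/2}\Delta$ at time $\lfloor n\tau\rfloor$, and that $C$ is the same before and after. Up to a linear function of $r$, the limit is (\ref{model}) with
\[
h=h_\tau=\frac{\id_{[0,\tau]}-\tau}{\sqrt{\tau(1-\tau)}},\qquad c=-\sqrt{\tau(1-\tau)}\,\Delta .
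\]
The linear function does not affect the tests that we construct, and our lower bounds hold even if it is known to vanish. Fix $b\in(0,1/2)$, let $\tau\in[b,1-b]$, and put
\[
L=2\log\frac{1-b}{b}.
\]

We compare tests when the effective dimension is large, as do Aston and Kirch (2018) and Kim and Ramdas (2024). A sequence $(C_p,c_p)$ is called \emph{diffuse with signal} $\delta\in[0,\infty)$ if
\[
\frac{\|C_p\|_{\op}}{\|C_p\|_2}\to0,\qquad\frac{\|c_p\|^2}{\sqrt2\,\|C_p\|_2}\to\delta .
\]
If $\tau$ and $C_p$ are known, the level $\gamma$ test based on $\|Y[h_\tau]\|^2$ has limiting power $\Phi(\delta-z_\gamma)$.

A \emph{test from} $\cS$ is a measurable function, with values in $[0,1]$, of countably many $Q_A$ with $A\in\cS$, that is unchanged when they are all multiplied by the same positive number. This allows any normalizer built from the family and any way of aggregating over locations. The \emph{efficiency} of $\cS$ at $h$ is
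\[
\ef_\cS(h)=\sup\{\li h,Ah\ri:A\in\cS,\ \|A\|_2=1\}\le1 .
\]
By Lemma~\ref{le2} below, a level $\gamma$ test from an infinite-dimensional self-normalizable family has limiting power at most $\Phi(\delta\,\ef_\cS(h)-z_\gamma)$.

For $\gamma,\beta\in(0,1/2)$, say that a level $\gamma$ test \emph{detects} $\delta$ if its power has lower limit at least $1-\beta$, for every $\tau\in[b,1-b]$ and every diffuse sequence with signal $\delta$. Let $\delta^*$ be the infimum of the signals that are detected by some test from some infinite-dimensional self-normalizable family. The following theorem is proved in Appendix~\ref{ap3}.

\begin{theorem}\label{th3}
(i) The maximum of $\inf_{\tau\in[b,1-b]}\ef_\cS(h_\tau)$ over all infinite-dimensional self-normalizable families is
\[
\ef_b=\begin{cases}1/\sqrt2,&L\le4,\\[2pt] \sqrt{8L}/(4+L),&L\ge4.\end{cases}
\]
(ii) For all $b,\gamma,\beta\in(0,1/2)$,
\[
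\frac{z_\gamma+z_\beta}{\ef_b}\le\delta^*\le(z_\gamma+z_\beta)\sqrt{2+L}.
\]
The two bounds differ by a factor less than $\sqrt8$. In particular, $\delta^*\asymp\sqrt{\log(1/b)}$ as $b\to0$ with $\gamma,\beta$ fixed.

\noindent(iii) For fixed $b$ and $\gamma$, the ratio of $\delta^*$ to the lower bound tends to one as $\beta\to0$.
\end{theorem}

For $L\ge4$, the maximum in (i) is attained by projecting on the single direction $Y[f_0]$, where
\begin{equation}\label{f0}
f_0(t)=\frac{2}{\sqrt{4+L}}\times\begin{cases}\sqrt{(1-b)/b},&t<b,\\[2pt] (1-2t)\big/\big\{2\sqrt{t(1-t)}\big\},&b<t<1-b,\\[2pt] -\sqrt{(1-b)/b},&t>1-b.\end{cases}
\end{equation}
What is projected is the CUSUM $Y[h_\tau]$ with its component along $f_0$ removed. Thus the best direction uses the whole sample, and independence comes from orthogonality of the weights.

\begin{remark}
The change-point test of Zhang and Shao (2026a) has the form (\ref{split}) with the single direction $f_1=(2b)^{-1/2}(\id_{[0,b]}-\id_{[1-b,1]})$, and with $g_1$ ranging over mean-zero step functions supported on $[b,1-b]$. Hence, for $\tau\in[b,1-b]$,
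\[
\ef_\cS(h_\tau)^2=\frac{b(\tau-b)(1-b-\tau)}{(1-2b)\,\tau^2(1-\tau)^2},
\]
and the efficiency is zero outside this interval. To cover $[b,1-b]$, the test must therefore use a trimming proportion below $b$. Its squared efficiency at $\tau=1/2$ is then less than $4b$, so it needs $\delta\ge(z_\gamma+z_\beta)/(2\sqrt b)$. Table~\ref{tab} evaluates the two formulas.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$b=0.15$&$b=0.05$&$b=0.01$\\
\midrule
SS-SN with trimming $b$, at $\tau=b$&0&0&0\\
SS-SN with trimming $b$, at $\tau=1/2$&0.65&0.42&0.20\\
Optimal split, at every $\tau\in[b,1-b]$&0.71&0.69&0.65\\
\bottomrule
\end{tabular}
\caption{Efficiency $\ef_\cS(h_\tau)$ for a single change point.}\label{tab}
\end{table}

Finite-dimensional families need not split, but they too lose a power of $\log(1/b)$. The proof, in Appendix~\ref{ap4}, uses a different argument.

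\begin{theorem}\label{th4}
Every finite-dimensional self-normalizable family, whatever its dimension, satisfies
\[
\inf_{\tau\in[b,1-b]}\ef_\cS(h_\tau)^2\le\frac{12}{\sqrt{4+L}} .
\]
If a test from this family is Lebesgue almost everywhere continuous and detects $\delta$, then $\delta\ge(z_\gamma+z_\beta)(4+L)^{1/4}/\sqrt{12}$.
\end{theorem}

These losses belong to quadratic self-normalization and are not forced by pivotality alone. The next test combines the Monte Carlo principle of Barnard (1963) with orthogonal replicates of a statistic, an idea used for time series by Subba Rao (2018). The proof is in Appendix~\ref{ap5}.

\begin{proposition}\label{pr1}
Let $k=\lceil1/\gamma\rceil$ and $m=\lceil L\rceil$. There is a test that has size exactly $1/(k+1)$ for every $C$ and detects $\delta=2(z_{\beta/2}+z_{\beta/(2km)})$. For fixed $\gamma$ and $\beta$, this signal is $O(\sqrt{\log\log(1/b)})$ as $b\to0$.
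\end{proposition}

\begin{remark}
The gap is wider for epidemic changes. Suppose that the parameter is shifted on an unknown one of $m\ge2$ equal subintervals, and let $h_1,\dots,h_m$ be the centered and normalized indicators. The operator $m^{-1}\sum_lh_l\otimes h_l$ has norm $1/(m-1)$. By (\ref{eff}) below, every infinite-dimensional self-normalizable family has $\min_l\ef_\cS(h_l)^2\le2/(m-1)$. Its tests need a signal of order at least $\sqrt m$, while the construction of Proposition~\ref{pr1} needs only order $\sqrt{\log m}$.
\end{remark}

\section{Summary and conclusion}\label{sec3}

For infinite-dimensional families of trace-class quadratic statistics, pivotality under every covariance operator is equivalent to sample splitting. Within this class, the SS-SN ratio for a simple or composite null leaves almost no room for improvement. The change-point test can be improved substantially, up to the limit in Theorem~\ref{th3}, and to go beyond that limit one must leave the class.

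The tests that give our upper bounds use weights of bounded variation, so their limits follow from an FCLT in the norm $\sup_r\|Y(r)\|$. They were chosen to show sharpness, and we make no claim about their finite sample accuracy. Two questions remain. We do not know whether the exponent $1/4$ in Theorem~\ref{th4} is sharp, nor whether Theorem~\ref{th1} has an analogue for polynomial statistics of higher degree.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Aston, J. A. D. and C. Kirch (2018). High dimensional efficiency with applications to change point tests. \emph{Electron. J. Stat.} 12, 1901--1947.

Barnard, G. A. (1963). Discussion of a paper by M. S. Bartlett. \emph{J. R. Stat. Soc. B} 25, 294.

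Braunstein, S. L. and C. M. Caves (1994). Statistical distance and the geometry of quantum states. \emph{Phys. Rev. Lett.} 72, 3439--3443.

Gao, H., R. Wang, and X. Shao (2023). Dimension-agnostic change point detection. arXiv:2303.10808.

Ghoshal, D. and X. Shao (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Ikeda, N. and S. Watanabe (1989). \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland.

Kiefer, N. M., T. J. Vogelsang, and H. Bunzel (2000). Simple robust testing of regression hypotheses. \emph{Econometrica} 68, 695--714.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

Kingman, J. F. C. (1972). On random sequences with spherical symmetry. \emph{Biometrika} 59, 492--494.

Liu, H., C. Gao, and R. J. Samworth (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.

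Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96, 1066--1076.

Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. \emph{J. R. Stat. Soc. B} 72, 343--366.

Subba Rao, S. (2018). Orthogonal samples for estimators in time series. \emph{J. Time Series Anal.} 39, 313--337.

Tamano, S. (2026). Exact ratio pivots for polynomial functions of a Gaussian covariance matrix. arXiv:2608.20223.

Wang, R. and X. Shao (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

Wang, R., C. Zhu, S. Volgushev, and X. Shao (2022). Inference for change points in high-dimensional data via self-normalization. \emph{Ann. Statist.} 50, 781--806.

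Zhang, Y. and X. Shao (2026a). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.

Zhang, Y. and X. Shao (2026b). Another look at bandwidth-free inference: a sample splitting approach. arXiv:2606.00864.
\par}

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of main results}

By the \emph{scalar case} we mean that $C$ has rank one and eigenvalue one, so that under the null $Y$ is a standard Brownian motion. Let $I_k$ denote its multiple Wiener--It\^o integrals. We use the following standard facts (Nourdin and Peccati, 2012, Chapter 2). We have $Q_A=\tr A+I_2(A)$. For $m\ge2$, the $m$th cumulant of $I_2(A)$ is $2^{m-1}(m-1)!\tr A^m$. Finally,
\begin{equation}\label{prod}
I_2(A)^2=I_4(A\otimes A)+4I_2(A^2)+2\|A\|_2^2,\qquad \E I_4(K)^2\le24\|K\|_{L^2}^2 .
\end{equation}
If $C$ has eigenvalues $\lambda_k$, then under the null $Q_A=\sum_k\lambda_kQ_A^{(k)}$, where the processes $Q^{(k)}$ are independent copies of the scalar one. In particular, $Q_A\ne0$ almost surely if $A\neq0$.

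\subsection{Proof of Theorem \ref{th1}}\label{ap1}

\begin{lemma}\label{le1}
A space $\cS$ of symmetric trace-class operators, of dimension at least two, is self-normalizable if and only if all its unit elements have the same nonzero eigenvalues, counted with multiplicity. These eigenvalues then come in pairs $\pm\mu_i$. For orthonormal $A_1,\dots,A_N\in\cS$, the vector $(Q_{A_j})_{j\le N}$ is then spherically symmetric under the null.
\end{lemma}

\begin{proof}
If the eigenvalues are the same, they are symmetric about zero, because $-A$ is a unit element whenever $A$ is. For each $C$, the null law of $Q_A$ then depends on $A$ only through $\|A\|_2$. This gives spherical symmetry, and hence pivotal ratios.

Conversely, let $\cS$ be self-normalizable. It contains some $A'\ne0$ with trace zero. If $C$ has $p$ eigenvalues equal to $1/p$, then $Q_A\to\tr A$ and $Q_{A'}\to0$ in probability as $p\to\infty$. Since $Q_A/|Q_{A'}|$ is finite and has a fixed law, $\tr A=0$ for all $A\in\cS$.

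Fix orthonormal $A,A'\in\cS$. The event that the direction of $(Q_A,Q_{A'})$ lies in a given open arc shorter than $\pi$ has the form
\[
\{Q_K>0,\ Q_{K'}>0\}=\{Q_{K+K'}/|Q_{K-K'}|>1\}
\]
for linearly independent $K,K'\in\cS$. So the law of the direction does not depend on $C$.

Let $\xi$ be $Q_A+\mathrm iQ_{A'}$ in the scalar case. Let $G$ be independent of $\xi$, with independent standard normal real and imaginary parts. Take $C$ with one eigenvalue $t\ge0$ and $p$ eigenvalues $(2p)^{-1/2}$. As $p\to\infty$, the central limit theorem shows that $Q_A+\mathrm iQ_{A'}$ converges in law to $t\xi+G$. Thus the direction of $t\xi+G$ has the same law for all $t\ge0$, and the case $t=0$ shows that this law is uniform. For every integer $l\ge1$,
\begin{equation}\label{harm}
\E\psi_l(t\xi)=0\quad(t\ge0),\qquad\text{where}\quad\psi_l(z)=\E\Big(\frac{z+G}{|z+G|}\Big)^l .
\end{equation}
Write $\psi_l(z)=e^{-|z|^2/2}\,\E[(G/|G|)^le^{(\bar zG+z\bar G)/2}]$ and expand the exponential. This gives
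\begin{align*}
\psi_l(z)&=\frac{z^l}{2^{l/2}}\,e^{-|z|^2/2}\sum_{k\ge0}\frac{\Gamma(k+l/2+1)}{k!\,(k+l)!}\Big(\frac{|z|^2}2\Big)^k\\
&=\frac{\Gamma(l/2+1)}{2^{l/2}\,l!}\,z^l\,{}_1F_1\Big(\frac l2;\,l+1;\,-\frac{|z|^2}2\Big),
\end{align*}
by Kummer's identity $e^{-x}{}_1F_1(a;a';x)={}_1F_1(a'-a;a';-x)$. So for each $k\ge0$, the Taylor term of $\psi_l$ of degree $l+2k$ is a nonzero multiple of $z^l|z|^{2k}$.

Each derivative of $\psi_l$ is bounded, since $\psi_l$ is the Gaussian convolution of a bounded function, and $\xi$ has all moments. We may therefore differentiate (\ref{harm}) $l+2k$ times at $t=0$, which gives $\E\xi^l|\xi|^{2k}=0$. Hence $\E\xi^j\bar\xi^k=0$ whenever $j\ne k$, and the moments of $Q_{A\cos\theta+A'\sin\theta}$ do not depend on $\theta$. By the cumulant formula, each $\tr A^m$ is constant on the unit sphere of $\cS$. These traces determine $\det(I-zA)$, and so they determine the nonzero eigenvalues.
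\end{proof}

An operator of the form (\ref{split}) has nonzero eigenvalues $\pm\mu_i$, so sufficiency in Theorem~\ref{th1} follows from Lemma~\ref{le1}. For necessity, let $\pm\mu_i$ be the common eigenvalues. Then $\sum_i\mu_i^2=1/2$, and every unit $A\in\cS$ has trace norm
\[
\kappa=2\sum_i\mu_i<\infty .
\]
We work in the scalar case under the null.

\medskip\noindent\emph{Step 1: the common scale is a quadratic form.}
An infinite spherically symmetric sequence is a Gaussian scale mixture (Kingman, 1972), and here the mixture is explicit. Let $\rho^2=4\sum_i\mu_i^2\zeta_i^2$, where the $\zeta_i$ are independent standard normal variables, independent of $Z$. For $A\in\cS$,
\[
\E e^{\mathrm iQ_A}=\prod_i(1+4\mu_i^2\|A\|_2^2)^{-1/2}=\E e^{\mathrm i\rho Z(A)} .
\]
By linearity, $\{Q_A\}$ and $\{\rho Z(A)\}$ have the same law as processes on $\cS$. Fix an infinite orthonormal sequence $\{A_j\}$ in $\cS$. Then $k^{-1}\sum_{j\le k}Q_{A_j}^2$ converges in $L^2$ to a variable $\sigma^2$ that is distributed as $\rho^2$, and
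\begin{equation}\label{cond}
Q_A\mid\sigma\ \sim\ N(0,\sigma^2)\qquad\text{for every unit }A\in\cS .
\end{equation}

The kernels $A_j\otimes A_j$ are orthonormal. By (\ref{prod}), with $M_k=k^{-1}\sum_{j\le k}A_j^2$,
\[
\E\Big\{\frac1k\sum_{j\le k}Q_{A_j}^2-2-4I_2(M_k)\Big\}^2\le\frac{24}k .
\]
So $M_k$ converges in Hilbert--Schmidt norm to a positive operator $M$, and $\sigma^2=2+4I_2(M)$. Comparing the cumulants of $\sigma^2$ and $\rho^2$ gives $\tr M^m=\sum_i\mu_i^{2m}$ for all $m\ge2$. Hence the nonzero eigenvalues of $M$ are the $\mu_i^2$. Let $f_i$ be corresponding orthonormal eigenvectors, and let $\T$ be their closed span. Complete $\{f_i\}$ to an orthonormal basis of $L^2[0,1]$, and set $\mu_i=0$ for the added vectors. Since $\tr M=1/2$,
\[
\sigma^2=4\sum_i\mu_i^2Y[f_i]^2 .
\]

\medskip\noindent\emph{Step 2: an identity for the matrix of $A$.}
Fix a unit $A\in\cS$ and put $a_{ik}=\li f_i,Af_k\ri$. For $s\ge0$, tilt the probability measure by a density proportional to $\exp(-s^2\sigma^2/8)$. Under the new measure, the $Y[f_i]$ are independent centered normal variables with variances $r_i=(1+s^2\mu_i^2)^{-1}$. So $Q_A$ has variance $2\sum_{i,k}a_{ik}^2r_ir_k$. The density is a function of $\sigma$, so (\ref{cond}) remains true, and this variance also equals the new mean of $\sigma^2$, which is $4\sum_i\mu_i^2r_i$. Therefore
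\[
\sum_{i,k}\frac{a_{ik}^2}{(1+s^2\mu_i^2)(1+s^2\mu_k^2)}=2\sum_i\frac{\mu_i^2}{1+s^2\mu_i^2}.
\]
Integrate over $s\in(0,\infty)$, using $\int_0^\infty r_ir_k\,ds=\pi/\{2(\mu_i+\mu_k)\}$. The right side has the finite integral $\pi\kappa/2$. We conclude that $a_{ik}=0$ whenever $\mu_i=\mu_k=0$, and that
\begin{equation}\label{key}
{\sum_{i,k}}'\frac{a_{ik}^2}{\mu_i+\mu_k}=\kappa ,
\end{equation}
where the prime restricts the sum to $\mu_i+\mu_k>0$.

\medskip\noindent\emph{Step 3: the identity forces a split.}
Up to normalization, the left side of (\ref{key}) is the quantum Fisher information of Braunstein and Caves (1994), which is known to dominate the squared trace norm. The identity says that equality holds, and we now work out this equality case.

Let $U=\operatorname{sign}(A)$, with $\operatorname{sign}(0)=1$, and put $u_{ik}=\li f_i,Uf_k\ri$. The operator $U$ is symmetric and orthogonal, so $\sum_ku_{ik}^2=1$ and
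\[
\sum_{i,k}(\mu_i+\mu_k)u_{ik}^2=\kappa,\qquad\sum_{i,k}a_{ik}u_{ik}=\tr(AU)=\|A\|_1=\kappa .
\]
The second sum converges absolutely by (\ref{key}) and the Cauchy--Schwarz inequality. Consequently,
\[
{\sum_{i,k}}'\frac{\{a_{ik}-(\mu_i+\mu_k)u_{ik}\}^2}{\mu_i+\mu_k}=\kappa-2\kappa+\kappa=0 ,
\]
and $a_{ik}=(\mu_i+\mu_k)u_{ik}$ for all $i,k$. This is (\ref{split}) with the orthonormal vectors $g_i=Uf_i$. Finally,
\[
1=\sum_{i,k}a_{ik}^2=2\sum_i\mu_i^2+2\sum_{i,k}\mu_i\mu_ku_{ik}^2=1+2\sum_{i,k}\mu_i\mu_ku_{ik}^2 .
\]
So $u_{ik}=0$ whenever $\mu_i\mu_k>0$. That is, $g_i\in\T^\perp$ whenever $\mu_i>0$. \qed

\medskip
We record a consequence for use below. From now on, $i$ runs over the indices with $\mu_i>0$. The formula $g_i(A)=Af_i/\mu_i$ extends $g_i$ linearly to $\cS$. In model (\ref{model}), $Y[\T]$ and $Y[\T^\perp]$ are independent. Conditioning on the former in (\ref{split}) gives
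\begin{equation}\label{rep}
Q_A=\sigma\{Z(A)+\ell(A)\},\qquad A\in\cS,
\end{equation}
where $Z$ is independent of $Y[\T]$, and
\[
\sigma^2=4\sum_i\mu_i^2\|C^{1/2}Y[f_i]\|^2,\qquad\ell(A)=\frac2\sigma\sum_i\mu_i\li Y[f_i],c\ri\li g_i(A),h\ri .
\]
Almost surely $\sigma>0$, and $\ell$ is a bounded linear functional by the Cauchy--Schwarz and Bessel inequalities.

\subsection{Proof of Theorem \ref{th2}}\label{ap2}

The span of the $A_r$ is infinite-dimensional, so (\ref{rep}) applies. It gives $W(r)/\sigma=B(r)+\ell(A_r)$, with $B$ independent of $\ell$. Under the null $\ell=0$, which proves the first claim.

Put $d=\ell(A_1)$, $p_1(x)=P(B(1)+x>uD)$ and $p_2(x)=P(|B(1)+x|>uD)$. Then $p_1$ is increasing in $x$, and $p_2$ is increasing in $|x|$. By Anderson's (1955) inequality, a centered Gaussian measure gives a translated ball no more mass than the centered ball. So adding a fixed function to the bridge $B(r)-rB(1)$ makes its $L^2$ norm stochastically larger. The bridge is independent of $B(1)$, and conditioning on $\ell$ yields
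\begin{equation}\label{and}
P(T_W>u)\le\E p_1(d),\qquad P(|T_W|>u)\le\E p_2(d).
\end{equation}

Let $v_i=\li g_i(A_1),1\ri$ and $w=\sum_i\mu_iv_if_i$, so that $d=2\li Y[w],c\ri/\sigma$. If $w=0$, then $d=0$ and we take $\alpha=1$. Otherwise put
\[
f=w/\|w\|,\qquad a=\li f,1\ri,\qquad\alpha=a^2,\qquad X=Y[f]\sim N(ac,C).
\]
The vectors $f$ and $g_i(A_1)$ are orthonormal, so $\sum_iv_i^2\le1-\alpha$. By the Cauchy--Schwarz inequality, $2\|C^{1/2}Y[w]\|\le\sigma\sqrt{1-\alpha}$. Hence
\[
d=R\,d',\qquad\text{where}\quad d'=\sqrt{1-\alpha}\,\frac{\li X,c\ri}{\|C^{1/2}X\|}\quad\text{and}\quad0\le R\le1 .
\]
Since $|d'|$ is distributed as $|d_\alpha|$, part (i) follows from (\ref{and}).

For part (ii), we claim that $d'$ is stochastically at most $d_\alpha$. If $a\ge0$, they have the same law. Let $a<0$. Choose an orthonormal basis of eigenvectors of $C$, with eigenvalues $\lambda_k$, in which the coordinates $c_k$ of $c$ are nonnegative. The coordinates $X_k$ are independent, and the law of $|X_k|$ is unchanged when $a$ is replaced by $|a|$. If $\lambda_k>0$, the conditional odds that $X_k>0$ given $|X_k|$ are $\exp(2ac_k|X_k|/\lambda_k)$, and they do not decrease under this replacement. If $\lambda_k=0$, then $X_k=ac_k\le|a|c_k$. So $X$ and $X_\alpha$ can be coupled to have coordinates of equal modulus, each coordinate of $X_\alpha$ being at least that of $X$. Under this coupling $d'\le d_\alpha$, which proves the claim.

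Since $d\le\max\{d',0\}$, we obtain
\[
\E p_1(d)\le\E p_1(\max\{d_\alpha,0\})\le\E p_1(d_\alpha)+p_1(0)P(d_\alpha<0).
\]
Together with (\ref{and}), this proves (ii). \qed

\subsection{Proof of Theorem \ref{th3}}\label{ap3}

\begin{lemma}\label{le2}
Fix $h$ and a diffuse sequence with signal $\delta$.

(i) Jointly for any finite collection of symmetric trace-class operators $A$,
\[
\frac{Q_A-\tr A\,\tr C_p}{\sqrt2\,\|C_p\|_2}\to Z(A)+\delta\li h,Ah\ri\quad\text{in law}.
\]

(ii) The power of a level $\gamma$ test from an infinite-dimensional self-normalizable family $\cS$ has upper limit at most $\Phi(\delta\,\ef_\cS(h)-z_\gamma)$.
\end{lemma}

\begin{proof}
Rescale $Y$ so that $\|C_p\|_2=1$, and drop the index $p$. Then $\|C\|_{\op}\to0$, $\|c\|^2\to\sqrt2\,\delta$ and $\li c,Cc\ri\to0$.

(i) The statistic $Q_A$ is the sum of its null version, of $2\li H[Ah],c\ri$, and of $\|c\|^2\li h,Ah\ri$. The first term is a weighted sum of i.i.d.\ variables with uniformly small weights, so Lindeberg's theorem applies to it. The second has variance $4\|Ah\|^2\li c,Cc\ri\to0$. Joint convergence follows by linearity.

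(ii) By (\ref{rep}) and scale invariance, the test is a function of $Z+\ell$. Given $Y[\T]$, the Neyman--Pearson lemma bounds its power by $\Phi(\|\ell\|-z_\gamma)$, where $\|\ell\|$ is the norm of the functional. It remains to show that $\|\ell\|\to\delta\,\ef_\cS(h)$ in probability.

Each $\|C^{1/2}H[f_i]\|^2$ has mean one and variance $2\tr C^4\to0$. Since also $\|C^{1/2}c\|\to0$, we have $\sigma^2\to2$ in $L^1$. Moreover, for all unit $A\in\cS$,
\[
\big|\sigma\ell(A)-\|c\|^2\li h,Ah\ri\big|^2\le4\sum_i\mu_i^2\li H[f_i],c\ri^2 .
\]
The right side does not depend on $A$, and its mean is $2\li c,Cc\ri\to0$. So $\ell(A)\to\delta\li h,Ah\ri$ in probability, uniformly over unit $A$.
\end{proof}

\noindent\emph{The bound on efficiency.}
Take $\cS$ as in Theorem~\ref{th1}. For a unit vector $h$, put $x(h)=2\sum_i\mu_i^2\li f_i,h\ri^2$. Since $2\mu_i^2\le1$, Bessel's inequality gives $\sum_i\li g_i(A),h\ri^2\le1-x(h)$ for unit $A$. Apply the Cauchy--Schwarz inequality to $\li h,Ah\ri=2\sum_i\mu_i\li f_i,h\ri\li g_i(A),h\ri$. This gives
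\begin{equation}\label{eff}
\ef_\cS(h)^2\le2x(h)\{1-x(h)\}.
\end{equation}

Index the locations by $s=\log\{\tau/(1-\tau)\}\in[-L/2,L/2]$, and write $h^s$ for $h_\tau$. Then $\li h^s,h^t\ri=e^{-|s-t|/2}$, the familiar Ornstein--Uhlenbeck covariance of the standardized bridge. Let $\Pi$ be the probability measure with mass $2/(4+L)$ at each endpoint and density $1/(4+L)$ in between. Direct integration gives
\begin{equation}\label{pot}
\int\li h^s,h^t\ri\,\Pi(dt)=\vartheta:=\frac4{4+L}\qquad\text{for all }s\in[-L/2,L/2].
\end{equation}
By Schur's test, the integral operator on $L^2(\Pi)$ with this positive kernel has norm at most $\vartheta$. By duality,
\begin{equation}\label{schur}
\int\li f,h^s\ri^2\,\Pi(ds)\le\vartheta\|f\|^2\qquad\text{for all }f\in L^2[0,1].
\end{equation}
Hence $\int x(h^s)\,\Pi(ds)\le\vartheta$, and $x(h^s)\le\vartheta$ for some $s$. Put $x_b=\min\{\vartheta,1/2\}$. At this $s$, (\ref{eff}) gives $\ef_\cS(h^s)^2\le2x_b(1-x_b)=\ef_b^2$. By Lemma~\ref{le2}(ii), this also proves the lower bound in part (ii).

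\medskip\noindent\emph{An optimal family.}
Let $\eta_0,\eta_1,\dots$ be orthonormal mean-zero step functions supported on $[0,b]$. They are orthogonal to the constants and to all $h^s$. By (\ref{pot}), $f_0=\vartheta^{-1/2}\int h^t\,\Pi(dt)$ is a unit vector with $\li f_0,h^s\ri=\sqrt\vartheta$ for all $s$. It has mean zero and is constant on $[0,b)$ and on $(1-b,1]$, so it is the function (\ref{f0}). Define
\[
f=\sqrt{x_b/\vartheta}\;f_0+\sqrt{1-x_b/\vartheta}\;\eta_0,\qquad A(g)=\frac{f\otimes g+g\otimes f}{\sqrt2}.
\]
Let $\cS$ consist of the $A(g)$ with $g$ of bounded variation and orthogonal to $1$ and $f$. It has the form (\ref{split}). The vector $g^s=(h^s-\sqrt{x_b}\,f)/\sqrt{1-x_b}$ is such a $g$ and has norm one, and $\li h^s,A(g^s)h^s\ri=\sqrt{2x_b(1-x_b)}=\ef_b$. This completes the proof of part (i).

\medskip\noindent\emph{Proof of part (iii).}
The process $Z(A(g^s))$ has the law of $\int g^s\,dB$, which is continuous in $s$. Choose $q=q(b,\gamma)>0$ with $P\{\sup_sZ(A(g^s))\ge q\}<\gamma$. Reject when
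\[
\sup_sQ_{A(g^s)}\ge q\Big\{\frac1k\sum_{j=1}^kQ_{A(\eta_j)}^2\Big\}^{1/2}.
\]
By (\ref{rep}), the size does not depend on $C$ and is below $\gamma$ for large $k$. We have $\li h^s,A(\eta_j)h^s\ri=0$. By Lemma~\ref{le2}(i), the lower limit of the power at any location is therefore at least $P\{\zeta+\delta\ef_b\ge q(\chi_k^2/k)^{1/2}\}$, with $\zeta$ standard normal and independent of $\chi^2_k$. This tends to $\Phi(\delta\ef_b-q)$ as $k\to\infty$. So $\delta^*\le(q+z_\beta)/\ef_b$, and (iii) follows because $z_\beta\to\infty$ as $\beta\to0$.

\medskip\noindent\emph{The upper bound in part (ii).}
Here we use a split with several directions, so that one statistic serves all locations. Let $\nu$ have mass one at each endpoint of $[-L/2,L/2]$ and density one in between. Then $\int e^{-|s-t|}\nu(dt)=2$ for every $s$. So $K=\int h^t\otimes h^t\,\nu(dt)$ satisfies $\li h^s,Kh^s\ri=2$ and $\|K\|_2^2=2(2+L)$. Fix $\varepsilon\in(0,1)$. The kernel $e^{-|s-t|}$ is uniformly continuous, so we can replace $\nu$ by a finitely supported measure in such a way that the new $K$ satisfies
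\begin{equation}\label{drift}
\frac{\li h^s,Kh^s\ri}{\sqrt2\,\|K\|_2}\ge\frac{1-\varepsilon}{\sqrt{2+L}}\qquad\text{for all }s .
\end{equation}

Write $K/(\sqrt2\,\|K\|_2)=\sum_{i\le m}\mu_i\phi_i\otimes\phi_i$, with $\mu_i>0$ and orthonormal step functions $\phi_i$ in the span of the $h^t$. Relabel the $\eta$'s as $\eta_{ij}$, $i\le m$, $j\ge0$, and put
\[
f_i=\frac{\phi_i+\eta_{i0}}{\sqrt2},\qquad g_{i0}=\frac{\phi_i-\eta_{i0}}{\sqrt2},\qquad g_{ij}=\eta_{ij}\quad(j\ge1).
\]
These vectors are orthonormal. The operators $A_j=\sum_i\mu_i(f_i\otimes g_{ij}+g_{ij}\otimes f_i)$, $j\ge0$, are therefore orthonormal and span an infinite-dimensional family of the form (\ref{split}). The left side of (\ref{drift}) equals $\li h^s,A_0h^s\ri$, and $\li h^s,A_jh^s\ri=0$ for $j\ge1$.

The statistic $Q_{A_0}/\{k^{-1}\sum_{j=1}^kQ_{A_j}^2\}^{1/2}$ has Student's $t_k$ distribution under the null, for every $C$. By Lemma~\ref{le2}(i), its limit under the alternative is noncentral $t_k$, with noncentrality at least $\delta(1-\varepsilon)/\sqrt{2+L}$. For small $\varepsilon$ and large $k$, the one-sided test thus detects any given $\delta>(z_\gamma+z_\beta)\sqrt{2+L}$. Finally, $\ef_b^2(2+L)<8$ for all $L>0$. \qed

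\subsection{Proof of Theorem \ref{th4}}\label{ap4}

Let $A_1,\dots,A_N$ be an orthonormal basis of $\cS$. Put $M=N^{-1}\sum_jA_j^2$, which has trace one and does not depend on the basis. We first prove that, for every unit $h$,
\begin{equation}\label{fin}
\ef_\cS(h)^2\le\frac8N+8\li h,Mh\ri .
\end{equation}
Write $\ef=\ef_\cS(h)$. Choose the basis so that $\li h,A_1h\ri=\ef$ and $\li h,A_jh\ri=0$ for $j>1$. Let $\xi=(Q_{A_j})_{j\le N}$ in the scalar case, and let $\E_t$ denote expectation when the drift is $th$.

By Lemma~\ref{le1}, $\xi$ is spherically symmetric when $t=0$. A coordinate of a uniform point on the unit sphere of $\mathbb R^N$ has $2k$th moment at most $(2k-1)!!/N^k$. Conditioning on $|\xi|$ gives, for every real $\theta$,
\[
\E_0\exp\{\theta\xi_1-\theta^2|\xi|^2/(2N)\}\le1 .
\]
The law of $Y$ with drift $th$ has relative entropy $t^2/2$ with respect to the null law. The entropy inequality $\E_tG\le t^2/2+\log\E_0e^G$ thus gives
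\[
\theta t^2\ef-\frac{\theta^2V}2\le\frac{t^2}2,\qquad\text{where}\quad V=\frac{\E_t|\xi|^2}N=2+4t^2\li h,Mh\ri+\frac{t^4\ef^2}N .
\]
Taking $\theta=t^2\ef/V$ yields $t^2\ef^2\le V$. The choice $t^2=N/2$ gives (\ref{fin}).

By (\ref{schur}) and (\ref{fin}), the average $J=\int\ef_\cS(h^s)^2\,\Pi(ds)$ is at most $8/N+8\vartheta$. For small $N$ we use a second bound. The vectors $h^s\otimes h^s$ have inner products $e^{-|s-t|}\le e^{-|s-t|/2}$, so the proof of (\ref{schur}) applies to them as well, and
\[
J=\sum_{j\le N}\int\li A_j,h^s\otimes h^s\ri^2\,\Pi(ds)\le N\vartheta .
\]
Since $\min\{N\vartheta,8/N\}\le\sqrt{8\vartheta}$, we get $J\le\sqrt{8\vartheta}+8\vartheta$. As $J\le1$, it follows that $J\le2\sqrt{8\vartheta}<12/\sqrt{4+L}$.

By Lemma~\ref{le2}(i) and the Neyman--Pearson lemma, an almost everywhere continuous level $\gamma$ test from $\cS$ has limiting power at most $\Phi(\delta\,\ef_\cS(h^s)-z_\gamma)$. This gives the second assertion. \qed

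\subsection{Proof of Proposition \ref{pr1}}\label{ap5}

Divide $[-L/2,L/2]$ into $m$ equal intervals with midpoints $s_1,\dots,s_m$. Let $V_0$ be the identity on the span of the $h^{s_l}$. Let $V_1,\dots,V_k$ be isometries from this span onto mutually orthogonal spaces of mean-zero step functions supported on $[0,b]$. Put $R_j=\max_l\|Y[V_jh^{s_l}]\|^2$, and reject if $R_0>\max_{j\ge1}R_j$. Under the null, $R_0,\dots,R_k$ are i.i.d.\ and have no atoms, so the size is $1/(k+1)$.

For each true location $s$ there is an $l$ with $\li h^s,h^{s_l}\ri^2\ge e^{-1/2}>1/2$. The vectors $V_jh^{s_l}$ with $j\ge1$ are orthogonal to $h^s$. By Lemma~\ref{le2}(i) and a union bound, for every $t$ the upper limit of the type II error is at most
\[
\Phi(t-\delta/2)+km\,\Phi(-t).
\]
With $t=z_{\beta/(2km)}$ and the stated $\delta$, both terms equal $\beta/2$. \qed

\end{document}
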